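\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\newcommand{\one}{\mathds{1}}
\newcommand{\ot}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\pE}{\widetilde{\mathds{E}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GV}{\mathrm{GV}}
\newcommand{\code}[1]{(\!(#1)\!)_2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
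\newtheorem*{question*}{Question}
\newtheorem{result}{Result}
\renewcommand{\theresult}{\Alph{result}}

\begin{document}

\title{Lower bounds on the SDP hierarchy for quantum codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The state polynomial hierarchy of Angl\`es Munn\'e, Nemec and Huber refutes every non-existent qubit code at some level. We prove three limits on what its levels can refute. First, fix a positive relative distance and let the length $n$ be large. Then each level $\ell\le cn/\log n$ is feasible for code sizes that exceed the quantum Gilbert--Varshamov bound by a factor $2^{cn/\ell}$, where $c>0$ depends only on the relative distance. This includes self-dual codes. Hence no fixed level can prove that the Gilbert--Varshamov bound is asymptotically tight. Whether such codes exist is left open. Second, for even $n$ and a random set of $n^72^n$ Pauli errors, with high probability no self-dual code exists while level $\Omega(n/\log n)$ is feasible. Third, for odd $n$ and odd code dimension $K$, Kramers degeneracy gives a linear inequality on weight enumerators that the hierarchy violates up to level $\frac12\min(K,2^n-K)-1$. The first two results come from one explicit solution of the hierarchy, obtained by projecting Gaussian moments onto the Knill--Laflamme conditions.
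\end{abstract}

\maketitle

\section{Introduction}

A pure $\code{n,K,\delta}$ quantum code is a projector $\Pi$ of rank $K$ on $n$ qubits such that $\Pi E\Pi=0$ for every Pauli string $E$ with $0<\wt(E)<\delta$. For $K=1$ the code is called self-dual. It is then a pure state whose marginals on $\delta-1$ qubits are all maximally mixed. Write
\[
V(n,\delta)=\sum_{j<\delta}3^j\binom nj
\]
for the number of Pauli strings of weight below $\delta$. The quantum Gilbert--Varshamov (GV) bound~\cite{EM,CRSS} provides a pure code whenever $K$ is a power of two and $KV(n,\delta)\le2^n$. At relative distance $d$ it gives the rate
\[
R_\GV(d)=1-h_2(d)-d\log3 ,
\]
where $h_2$ is the binary entropy and logarithms are to base two. This rate vanishes at $d_\GV\approx0.1893$. For qubits no better asymptotic lower bound is known to us, and the upper bounds~\cite{AL,Rains03,ZC} are far from it.

Angl\`es Munn\'e, Nemec and Huber~\cite{ANH} introduced a hierarchy of semidefinite programs (SDPs), based on state polynomial optimization~\cite{KMVW}, whose levels are all feasible exactly when a code exists. A small part of this hierarchy already improves many entries of the code tables~\cite{ANH,AH}. Completeness does not say which level is needed. In particular, it leaves open whether some fixed level could close the gap to the GV bound.

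Our main result is that no fixed level can do so [Result~\ref{res:A}]. Level $\ell$ stays feasible at rate $R_\GV(d)+\Omega(1/\ell)$, and for self-dual codes at relative distance $d_\GV+\Omega(1/\ell)$. The same holds for the Lov\'asz bound and the other relaxations of~\cite{ANH}.

The self-dual case has no classical counterpart. A self-dual code is a common zero of $V(n,\delta)-1$ quadratic forms in $2^n$ amplitudes. Beyond $d_\GV$ the equations outnumber the unknowns by an exponential factor, and there is no known code from which to build moments. We show that the hierarchy fails to notice this excess. The construction is deterministic and applies to any set of Pauli errors that is well spread and not too large.

We also give two situations in which the feasible point provably belongs to no code. One concerns random Pauli noise [Result~\ref{res:B}]. The other concerns weight enumerators, where a level exponential in $n$ is necessary [Result~\ref{res:C}].

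\section{Contributions}

We study the following question.

\begin{question*}
How high must one go in the hierarchy of~\cite{ANH} to rule out a quantum code?
\end{question*}

\begin{result}\label{res:A}
For every $d>0$ there is a $c>0$ such that the following holds for all large $n$. If $\delta-1\ge dn$, $1\le\ell\le cn/\log n$, and
\[
K\,V(n,\delta)\le2^{\,n+cn/\ell},
\]
then level $\ell$ of the hierarchy is feasible for a pure $\code{n,K,\delta}$ code.
\end{result}

This is Theorem~\ref{thm:GV} in Section~\ref{sec:GV}. It does not assert that such codes exist, nor that they do not. The constant $c$ is very small, and we have not optimized it.

\begin{result}\label{res:B}
Let $n$ be even and draw $n^72^n$ Pauli strings independently and uniformly. With probability $1-o(1)$, no pure state has expectation zero on all of them, yet the hierarchy for this problem is feasible at every level $\ell\le cn/\log n$. Here $c>0$ is absolute.
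\end{result}

This is Theorem~\ref{thm:random} in Section~\ref{sec:gaps}.

\begin{result}\label{res:C}
Let $n$ and $K<2^n$ be odd. Every projector $\Pi$ of rank $K$ on $n$ qubits has a weight enumerator with $\sum_{j\ \mathrm{odd}}A_j(\Pi)\ge2^{n-1}$. Yet every level $\ell\le\frac12\min(K,2^n-K)-1$ has a feasible point at which this sum is zero.
\end{result}

This is part of Theorem~\ref{thm:Kramers} in Section~\ref{sec:gaps}. The lower bound on the level is a short reduction to Grigoriev's knapsack theorem~\cite{Gri}.

\subsection{Proof sketch: Results~\ref{res:A} and~\ref{res:B}}

\begin{itemize}
\item[A.] We purify the code and restrict to vectors fixed by the spin flip. The code conditions become real quadratic equations in $N$ unknowns, with at most $\alpha N$ equations. In Result~\ref{res:A}, $\alpha$ is essentially the factor by which the GV bound is exceeded.
\item[B.] We project the order-$2t$ moment tensor of a Gaussian vector orthogonally onto the tensors that satisfy these equations. All linear constraints then hold exactly, and only positivity remains.
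\item[C.] The equations on a pair of tensor legs define a projector. Projectors on overlapping pairs are almost orthogonal. This gives a convergent alternating series for the projection in~B.
\item[D.] A term with $s$ factors is a diagram with $s$ chords. The excess of equations costs at most $\alpha^s$, while every diagram with a chord gains a fixed power of $N$. Terms with $s\gg t$ are negligible by~C. Positivity therefore holds as long as $(\alpha t)^t$ is below a small power of $N$.
\end{itemize}

\section{Key concepts}

\subsection{Pauli strings and enumerators}

Label the Hermitian Pauli strings $E_a$ by binary vectors, so that $E_aE_b$ is a multiple of $E_{a+b}$ and $E_aE_b=(-1)^{[a,b]}E_bE_a$ for the symplectic form $[\cdot,\cdot]$. A label is \emph{even} or \emph{odd} according to its weight. The enumerators of a Hermitian matrix $\varrho$ are
\[
A_j(\varrho)=\sum_{\wt(a)=j}\tr(E_a\varrho)^2,\qquad
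B_j(\varrho)=\sum_{\wt(a)=j}\tr(E_a\varrho E_a\varrho).
\]
The spin flip $\Theta$ on $k$ qubits is complex conjugation followed by $(iY)^{\ot k}$. It is antiunitary, and
\begin{equation}\label{eq:flip}
\Theta^2=(-1)^k,\qquad \Theta E_a\Theta^{-1}=(-1)^{\wt(a)}E_a .
\end{equation}

\subsection{The hierarchy and pseudo-codes}

Regard the expectations $x_a=\langle E_a\rangle$ with $a\neq0$ as real variables. Put $x_0=1$ and $\varrho=2^{-n}\sum_ax_aE_a$. Every state monomial of degree at most $\ell$ is a Pauli string times a product of at most $\ell$ variables.

Level $\ell$ of the hierarchy~\cite[Section~4]{ANH} asks for a linear functional $L$ with $L(1)=1$ such that the matrix $L(\tr(\varrho S^\dag T))$, indexed by these monomials, is positive semidefinite, and
\begin{equation}\label{eq:level}
L\big(KB_j(\varrho)-A_j(\varrho)\big)=0\quad(0\le j<\delta),\qquad
L(\tr\varrho^m)=K^{1-m}\quad(2\le m\le2\ell).
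\end{equation}
For pure codes one adds $L(A_j(\varrho))=0$ for $0<j<\delta$. In~\cite{ANH} the $B_j$ are defined through the MacWilliams identity. This agrees with the formula above, because that identity holds for all Hermitian matrices.

Our functionals satisfy stronger conditions.

\begin{definition}\label{def:pseudo}
Let $\NN$ be a set of non-identity Pauli strings and let $\ell\ge1$. A \emph{pseudo-code of level $\ell$ and size $K$ for $\NN$} is a linear functional $L$ on polynomials in $x$ of degree at most $2\ell+1$, with $L(1)=1$ and
\begin{enumerate}[(i)]
\item $L(\tr(\varrho G^\dag G))\ge0$ for every matrix $G$ with polynomial entries of degree at most $\ell$;
\item $L(f\cdot(K\varrho^2-\varrho))=0$ entrywise, for every polynomial $f$ of degree at most $2\ell-1$;
\item $L(f\cdot\varrho E\varrho)=0$ entrywise, for the same $f$ and every $E\in\NN$.
\end{enumerate}
When $\NN=\{E:0<\wt(E)<\delta\}$ we speak of a pure $\code{n,K,\delta}$ pseudo-code.
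\end{definition}

A pure $\code{n,K,\delta}$ pseudo-code is a feasible point of level $\ell$. Indeed, (i) gives positivity of the moment matrix. Condition (ii) gives the values of $L(\tr\varrho^m)$ by induction on $m$, and with them the case $j=0$ of Eq.~\eqref{eq:level}. For $0<j<\delta$, condition (iii) gives $L(B_j)=0$. Finally $L(x_a^2)=K\,L(x_a\tr(\varrho E_a\varrho))=0$ for $E_a\in\NN$, so $L(A_j)=0$.

\begin{remark}\label{rmk:small}
A pure pseudo-code of level two also satisfies the smaller programs of~\cite{ANH}. Their linear constraints are identities modulo (ii) and (iii). Their inequalities follow from (i) and (ii) with the following choices, where $\tilde\varrho=\Theta\varrho\Theta^{-1}$.
\begin{itemize}
\item $G=\tilde\varrho E_a$ gives the shadow inequalities~\cite{Rains99}, and $G=K\varrho E_a-x_a$ gives $KB_j\ge A_j$.
\item $G=\sum_ac_ax_aE_a$ gives positivity of the matrix $\Gamma$ in the main relaxation and in the Lov\'asz bound.
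\item The blocks of $\sum_ac_a(E_a-x_a)\ot E_a^T\varrho^T$ with respect to the second factor give the second semidefinite constraint of the symmetry-reduced program.
\end{itemize}
\end{remark}

\subsection{Real quadratic equations}

Let $k$ be even and $N=2^k$. By Eq.~\eqref{eq:flip}, the vectors fixed by $\Theta$ form a real Euclidean space $U$ of dimension $N$. Put $F_a=E_a$ for even $a$ and $F_a=iE_a$ for odd $a$. Each $F_a$ commutes with $\Theta$, so it is an orthogonal operator on $U$. It is symmetric for even $a$ and antisymmetric for odd $a$. Moreover,
\[
F_aF_b=\pm F_{a+b},\qquad F_aF_b=(-1)^{[a,b]}F_bF_a,\qquad \tr(F_a^TF_b)=N\delta_{ab}.
\]
Viewed as tensors with two legs, the $F_a/\sqrt N$ form an orthonormal basis $\{\ket a\}$ of $U\ot U$. It satisfies
\begin{equation}\label{eq:bell}
(F_a\ot F_a)\ket b=(-1)^{[a,b]}\ket b .
\end{equation}
For $\psi\in U$ write $q_a(\psi)=\bra\psi E_a\ket\psi$. This quadratic form is identically zero for odd $a$.

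Let $\DD$ be a set of non-zero even labels. A \emph{pseudo-expectation of degree $2t$ for $\DD$} is a linear functional $\pE$ on real polynomials on $U$ of degree at most $2t$ such that
\[
\pE[1]=1,\qquad \pE[p^2]\ge0,\qquad \pE\big[(\|\psi\|^2-1)g\big]=0,\qquad\pE[q_ag]=0
\]
whenever $\deg p\le t$, $\deg g\le2t-2$ and $a\in\DD$.

\begin{lemma}\label{lem:transfer}
Let $\NN$ be a set of non-identity Pauli strings on $n$ qubits. Choose $\kappa\ge0$ such that $2^\kappa\ge K$ and $k=n+\kappa$ is even. Let $\DD$ consist of the non-zero even labels of the strings $E\ot E'$, where $E\in\NN\cup\{\one\}$ and $E'$ is any Pauli string on $\kappa$ qubits. If $\DD$ has a pseudo-expectation of degree $2(2\ell+1)$, then $\NN$ has a pseudo-code of level $\ell$ and size $K$.
\end{lemma}

\begin{proof}
Write $\psi=\sum_j\phi_j\ot\ket j$ with $\phi_j\in(\mathds C^2)^{\ot n}$. Let $\Phi=\sqrt{2^\kappa/K}\,(\phi_1,\dots,\phi_K)$. This is a $2^n\times K$ matrix whose entries are linear in the real coordinates of $\psi$.

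Let $\equiv$ denote equality modulo $\|\psi\|^2-1$ and the $q_a$ with $a\in\DD$. We have $\bra{\phi_i}E\ket{\phi_j}=\bra\psi(E\ot\ket i\bra j)\ket\psi$. Expanding $\ket i\bra j$ in Pauli strings gives
\[
\Phi^\dag\Phi\equiv\one/K,\qquad \Phi^\dag E\Phi\equiv0\quad(E\in\NN).
\]
Substitute $x_a=\tr(E_a\Phi\Phi^\dag)$ for $a\neq0$, so that $\varrho\equiv\Phi\Phi^\dag$, and put $L(f)=\pE[f(x(\psi))]$. The displayed relations give (ii) and (iii). For (i), note that $\tr(\varrho G^\dag G)\equiv\|G\Phi\|_2^2$ is a sum of squares of real polynomials of degree at most $2\ell+1$. No step exceeds degree $2(2\ell+1)$.
\end{proof}

\section{Pseudo-expectations for spread sets of errors}\label{sec:spread}

\subsection{Spread sets}

For a set $\DD$ of labels put $\widehat\DD(y)=\sum_{a\in\DD}(-1)^{[a,y]}$.

\begin{definition}
Let $\alpha\ge1$ and $0<\theta<1$. A set $\DD$ of non-zero even labels is \emph{$(\alpha,\theta)$-spread} if there is a set of labels $\YY$ containing $0$ such that
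\begin{enumerate}[(S1)]
\item $|\DD|\le\alpha N$ and $|\YY|\le\theta N$;
\item every non-zero even label in $\YY$ belongs to $\DD$;
\item $|\widehat\DD(y)|\le\theta N$ and $|\DD\cap(\DD+y)|\le\theta N$ for every $y\notin\YY$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:spread}
Let $0<\gamma\le1$ and $t\ge2$. If $\DD$ is $(\alpha,N^{-\gamma})$-spread and
\begin{equation}\label{eq:cond}
(2t^2\alpha)^t\le N^{\gamma^2/60},
\end{equation}
then $\DD$ has a pseudo-expectation of degree $2t$.
\end{theorem}

The rest of this section proves the theorem. Throughout we put
\[
\theta=N^{-\gamma},\qquad\beta=2t^2\alpha,\qquad\eta=\sqrt{\beta\theta}.
\]
Eq.~\eqref{eq:cond} gives $8\le\beta\le N^{\gamma/60}$. Therefore
\begin{equation}\label{eq:eta}
2t^2\eta^{1/3}\le\beta^{7/6}N^{-\gamma/6}\le N^{-\gamma/7}<1 .
\end{equation}

\subsection{A series for the projection}

Let $P=\sum_{a\in\DD}\ket a\bra a$. For a pair $g=\{i,j\}$ of legs of $U^{\ot2t}$, let $P_g$ act as $P$ on these legs. Their order is irrelevant because $\ket a$ is symmetric for $a\in\DD$. Let $H$ be the orthogonal projector onto $\bigcap_g\ker P_g$.

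\begin{lemma}\label{lem:overlap}
If $g$ and $g'$ share exactly one leg, then $\|P_gP_{g'}\|\le\eta$.
\end{lemma}

\begin{proof}
Write $P=JJ^T$ with the isometry $J:e_a\mapsto\ket a$, $a\in\DD$. The norm in question is that of $(J^T\ot\one)(\one\ot J)$. This operator sends $v\ot e_b$ to
\[
\frac1N\sum_{a\in\DD}e_a\ot F_bF_av=\frac1N\sum_{a\in\DD}(-1)^{[a,b]}\,e_a\ot F_aF_bv .
\]
Up to the orthogonal block-diagonal matrix $\operatorname{diag}(F_a)$ on both sides, it equals $N^{-1}W\ot\one$, where $W=((-1)^{[a,b]})_{a,b\in\DD}$. Now $(W^2)_{ab}=\widehat\DD(a+b)$. By (S1) and (S3), each row of $W^2$ has absolute sum at most $|\YY||\DD|+|\DD|\theta N\le2\alpha\theta N^2$. Hence $\|W\|/N\le\sqrt{2\alpha\theta}\le\eta$.
\end{proof}

Consider words $w=g_s\cdots g_1$ whose letters are pairs of legs, and put $P_w=P_{g_s}\cdots P_{g_1}$. Identify words that differ by exchanging adjacent disjoint letters. This does not change $P_w$. A word is \emph{reduced} if such exchanges never make two equal letters adjacent.

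The reduced words are the elements of a right-angled Coxeter group~\cite{Davis}. In particular, for each fixed letter $g$ they split into pairs $\{w,wg\}$ whose lengths differ by one. There are at most $(2t^2)^s$ words of length $s$.

\begin{lemma}\label{lem:series}
A reduced word of length $s$ satisfies $\|P_w\|\le\eta^{(s-t)/3}$, and
\[
H=\sum_{w\ \mathrm{reduced}}(-1)^{|w|}P_w .
\]
\end{lemma}

\begin{proof}
Arrange $w$ in layers as in the Cartier--Foata normal form~\cite{CF}. That is, go through $g_1,g_2,\dots$ and put each letter in the first layer that comes after all earlier letters meeting it. A layer consists of at most $t$ disjoint pairs. Let $Q_j$ be the product of the projectors in layer $j$, which is again a projector.

Each letter $g$ of layer $j+1$ meets some letter $g'$ of layer $j$, and $g'\neq g$ because $w$ is reduced. Fix one such $g'$ for each $g$. The letters of the two layers form disjoint alternating paths and cycles on the legs. So each triple $g\cup g'$ meets at most two of the other triples, and we can select pairwise disjoint triples for at least a third of the letters $g$.

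For the selected triples, $Q_{j+1}Q_j=Q_{j+1}\big(\prod P_gP_{g'}\big)Q_j$. By Lemma~\ref{lem:overlap}, each selected triple contributes a factor $\eta$ to $\|Q_{j+1}Q_j\|$. Since $Q_j^2=Q_j$, we can write $P_w=\cdots(Q_3Q_2)(Q_2Q_1)$. At least $s-t$ letters lie outside the first layer, and the norm bound follows.

The series converges absolutely by Eq.~\eqref{eq:eta}. Its sum is the identity on $\bigcap_g\ker P_g$, where only the empty word survives. Multiplied by $P_g$ on the right it vanishes, since the terms of $w$ and $wg$ cancel. The ranges of the $P_g$ span the orthogonal complement of the common kernel, so the sum is $H$.
\end{proof}

\subsection{Estimating a single term}

Call a symmetric tensor $h\in U^{\ot t}$ \emph{harmonic} if $P_gh=0$ for every pair $g$ of its legs. Let $\tau$ denote the contraction of two legs with each other, and put
\[
\|h\|_*=\max_{0\le j\le t/2}\|\tau^jh\| .
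\]
Each $p=\tau^jh$ is again symmetric and harmonic. If $p$ has at least two legs, let $p_y$ be its contraction with $\ket y$ on two of them. Then $p_y=0$ for $y\in\DD$ and for odd $y$, while $p_0=\tau p/\sqrt N$. By (S2) and $\theta N\ge|\YY|\ge1$,
\begin{equation}\label{eq:exceptional}
\sum_y\|p_y\|^2=\|p\|^2\le\|h\|_*^2,\qquad
\sum_{y\in\YY}\|p_y\|^2\le\theta\|h\|_*^2 .
\end{equation}
For a perfect matching $\mu$ of the $2t$ legs, let $I_\mu\in U^{\ot2t}$ be the tensor with an identity matrix on each pair of $\mu$. It has norm $N^{t/2}$.

\begin{lemma}\label{lem:gain}
For every harmonic $h$, every perfect matching $\mu$ and every word $w$ of length $s\ge1$,
\[
|\langle h\ot h,P_wI_\mu\rangle|\le2\alpha^s\sqrt\theta\,\|h\|_*^2 .
\]
\end{lemma}

\begin{proof}
Denote the inner product by $T$. Call the legs of the first copy of $h$ \emph{left} and those of the second copy \emph{right}.

\emph{Step 1: the diagram.} Draw $2t$ vertical wires, joined at the bottom according to $\mu$. Apply the letters of $w$ from bottom to top. A letter $\{i,j\}$ cuts the wires $i$ and $j$. It joins the two lower ends through one mark and the two upper ends through a second mark. Connect these two marks by a \emph{chord}. Expanding $P$ amounts to summing over a label $a\in\DD$ for each chord, with weight $1/N$, and placing $F_a$ on both of its marks.

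The wires now decompose into \emph{strands} of four kinds. A \emph{left strand} joins two left legs, and a \emph{right strand} joins two right legs. A \emph{through strand} joins a left leg to a right leg. A \emph{loop} is closed.

The \emph{valence} of a strand $X$ is the number of chords with exactly one mark on $X$. Let $\sigma_X$ be the sum of the labels of these chords. The product of the operators along $X$ is $\pm F_{\sigma_X}$. Thus a loop contributes $\pm N$ if $\sigma_X=0$, and zero otherwise. A left or right strand contributes $\pm\sqrt N\ket{\sigma_X}$. A through strand contributes an orthogonal matrix.

Consider the multigraph whose vertices are the strands and whose edges are the chords. Take a component that contains a chord, and let $\{i,j\}$ be the last letter belonging to it. No later letter touches wire $i$ or $j$, since the first one to do so would belong to the same component. So the upper mark of this letter is the only mark on a strand that joins the legs $i$ and $j$. If this is a left or right strand, then $T=0$ because $h$ is harmonic. We may therefore assume:
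\begin{quote}
$(\ast)$\quad Every component with a chord contains a through strand with exactly one mark.
\end{quote}

Every loop carries a mark. Remove the unmarked left and right strands by performing their contractions. This replaces $h\ot h$ by $p\ot p'$, where $p=\tau^jh$ and $p'=\tau^{j'}h$ for some $j$ and $j'$.

\emph{Step 2: loops of valence two.} At such a loop the equation $\sigma_X=0$ says that two chords carry the same label. Delete the loop and fuse these two chords into one. Chords with both ends on the deleted loop remain as summation variables, attached to no strand. Repeat until no loop of valence two is left.

Each deletion removes one chord and one loop, whose factors $1/N$ and $N$ cancel. The deleted loop still contributes a sign. Let $s_0\le s$ be the number of remaining chords, so that $T$ is $N^{-s_0}$ times a sum over $\DD^{s_0}$. Let $\LL$, $\RR$ and $\ZZ$ be the sets of remaining left strands, right strands and loops. By $(\ast)$, each of these strands is still connected by chords to a through strand.

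\emph{Step 3: the case that $\LL\cup\RR\cup\ZZ$ is not empty.} By symmetry we may assume that $\XX=\LL\cup\ZZ$ is not empty. For a tuple $\sigma=(\sigma_X)_{X\in\LL}$, let $p_\sigma$ be the contraction of $p$ with $\bigotimes_{X\in\LL}\ket{\sigma_X}$. Let $\nu(\sigma)$ be the number of labellings in $\DD^{s_0}$ that give these sums on $\LL$ and the sum zero on every loop. Define
\[
\Sigma=N^{|\XX|-s_0}\sum_\sigma\nu(\sigma)\|p_\sigma\|^2 .
\]
Define $\Sigma'$ in the same way from $p'$ and $\RR\cup\ZZ$. Taking absolute values and applying Cauchy--Schwarz gives
\[
|T|\le N^{-s_0+|\ZZ|+(|\LL|+|\RR|)/2}\sum_{\substack{\text{labellings with}\\ \sigma_X=0\ (X\in\ZZ)}}\|p_{\sigma_\LL}\|\,\|p'_{\sigma_\RR}\|\le\sqrt{\Sigma\,\Sigma'} .
\]

For each $X\in\XX$, choose the first chord $e_X$ of a shortest path from $X$ to the strands outside $\XX$. These chords are distinct. Call all other chords \emph{free}. The sums $\sigma_X$ and the labels of the free chords determine the labels of all $e_X$, as one sees by going through $\XX$ in order of decreasing distance. Hence
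\begin{equation}\label{eq:count}
\nu(\sigma)\le(\alpha N)^{s_0-|\XX|}.
\end{equation}
The same count for $\RR\cup\ZZ$ gives $\Sigma'\le\alpha^s\|h\|_*^2$.

To improve the bound on $\Sigma$, take $X\in\XX$ at maximal distance, and let $v\ge1$ be its valence. The $v-1$ chords other than $e_X$ with exactly one end on $X$ are free. Since $e_X$ also has its label in $\DD$, their labels satisfy
\[
\sigma_X+b_1+\dots+b_{v-1}\in\DD .
\]
\begin{itemize}
\item If $v=1$, then $\sigma_X\in\DD$. This is impossible for a loop, and it forces $p_\sigma=0$ for a left strand. So $\Sigma=0$.
\item If $v=2$, then $X$ is a left strand by Step~2. For $\sigma_X\notin\YY$, property (S3) leaves at most $\theta N$ choices for $b_1$. This improves Eq.~\eqref{eq:count} by a factor $\theta$. The tuples with $\sigma_X\in\YY$ have total weight $\sum\|p_\sigma\|^2\le\theta\|h\|_*^2$ by Eq.~\eqref{eq:exceptional}.
\item If $v\ge3$, fix $z=\sigma_X+b_3+\dots+b_{v-1}$. The number of choices for $(b_1,b_2)$ is
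\[
\sum_{b_2\in\DD}|\DD\cap(\DD+b_2+z)|\le|\YY||\DD|+|\DD|\theta N\le2\theta(\alpha N)^2 .
\]
This improves Eq.~\eqref{eq:count} by a factor $2\theta$.
\end{itemize}
In every case $\Sigma\le2\theta\alpha^s\|h\|_*^2$. Thus $|T|\le\sqrt{2\theta}\,\alpha^s\|h\|_*^2$.

\emph{Step 4: the case that only through strands remain.} By $(\ast)$ there is a through strand $X_1$ with exactly one mark. The chord at this mark, possibly a fused one, has its other end on a through strand $X_2\neq X_1$. Call its label $a$, and fix the other $s_0-1$ labels. The operator $F_a$ occurs once on $X_1$, once on $X_2$, twice on each deleted loop that the chord passes through, and nowhere else.

Move $F_a$ to the left end of $X_2$. On each loop, move the two copies together and use $F_a^2=\one$. This produces a sign $(-1)^{[a,y]}$, where $y$ is the sum of the labels of a set of other chords. That set depends only on the diagram. The remaining factors are signs and orthogonal matrices that do not depend on $a$. Hence
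\[
|T|\le\|p'\|\,N^{1-s_0}\sum_{\text{other labels}}\|M_yp\|,\qquad
M_y=\frac1N\sum_{a\in\DD}(-1)^{[a,y]}F_a\ot F_a ,
\]
where $M_y$ acts on the left legs of $X_1$ and $X_2$. By Eq.~\eqref{eq:bell}, $M_y$ has eigenvalue $\widehat\DD(b+y)/N$ on $\ket b$. So (S1) and (S3) give
\[
\|M_yp\|\le\theta\|p\|+\alpha\,\omega(y),\qquad
\omega(y)^2=\sum_{b\in\YY+y}\|p_b\|^2 .
\]
If $y$ is the empty sum, then $\omega(y)\le\sqrt\theta\,\|h\|_*$ by Eq.~\eqref{eq:exceptional}. Otherwise $y=b_1+z$, where $b_1$ is one of the other labels and $z$ does not involve $b_1$. Each $b$ lies in $\YY+b_1+z$ for at most $|\YY|$ values of $b_1$. Therefore
\[
\sum_{b_1\in\DD}\omega(b_1+z)\le\sqrt{|\DD||\YY|}\,\|p\|\le\alpha N\sqrt\theta\,\|h\|_* .
\]
In both cases $|T|\le\alpha^{s_0-1}(\theta+\alpha\sqrt\theta)\|h\|_*^2\le2\alpha^s\sqrt\theta\,\|h\|_*^2$.
\end{proof}

\subsection{Positivity}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
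Let $\Omega=\sum_\mu I_\mu$, where the sum runs over all perfect matchings. This is the moment tensor of a standard Gaussian vector in $U$. The tensor $H\Omega$ is symmetric, because $H$ commutes with permutations of the legs. For a form $f(\psi)=\langle C,\psi^{\ot2t}\rangle$ of degree $2t$ we may thus define
\[
\Lambda(f)=\langle C,H\Omega\rangle .
\]
Since $P_gH=0$, the functional $\Lambda$ vanishes on all multiples of the $q_a$ with $a\in\DD$.

Let $h$ be harmonic, and identify it with a form of degree $t$. By Lemma~\ref{lem:series},
\[
\Lambda(h^2)=\langle h\ot h,\Omega\rangle+\sum_{w\neq\emptyset}(-1)^{|w|}\sum_\mu\langle h\ot h,P_wI_\mu\rangle .
\]
If $\mu$ has $j$ pairs among the left legs, then $\langle h\ot h,I_\mu\rangle=\|\tau^jh\|^2$. Every $j\le t/2$ occurs, so the first term is at least $\|h\|_*^2$. For the other terms, note that there are at most $(2t)^t\le\beta^t$ matchings, and put $s_*=14t/\gamma$.

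By Lemma~\ref{lem:gain} and Eq.~\eqref{eq:cond}, the words of length $1\le s\le s_*$ contribute at most $\|h\|_*^2$ times
\[
\sum_{1\le s\le s_*}2\beta^{t+s}\sqrt\theta\le4\beta^{15t/\gamma}N^{-\gamma/2}\le4N^{-\gamma/4}.
\]
For $s>s_*$ we use Lemma~\ref{lem:series} and Eq.~\eqref{eq:eta}, together with $\beta^t\le N^{t/3}$ and $\eta^{-t/3}\le N^{t/6}$. The words of length $s$ contribute at most $\|h\|_*^2$ times
\[
\beta^tN^{t/2}(2t^2)^s\eta^{(s-t)/3}\le N^{t-\gamma s/7}\le N^{-\gamma s/14}.
\]
These bounds sum to at most $N^{-t}/(1-N^{-\gamma/14})$. As $N^\gamma\ge8^{60}$, both error terms are below $1/4$. We conclude that
\begin{equation}\label{eq:positive}
\Lambda(h^2)\ge\tfrac12\|h\|_*^2 .
\end{equation}

Among symmetric tensors, the orthogonal complement of the harmonic ones is spanned by the symmetrizations of $\ket a\ot C$ with $a\in\DD$. So every form $p$ of degree $t$ can be written as $h+\sum_{a\in\DD}q_ag_a$ with $h$ harmonic. It follows that $\Lambda(p^2)=\Lambda(h^2)\ge0$.

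A non-zero harmonic tensor exists, since
\[
\frac{\dim\operatorname{Sym}^tU}{\dim\operatorname{Sym}^{t-2}U}\ge\frac{N^2}{t^2}>|\DD| .
\]
Thus $H\Omega\neq0$ by Eq.~\eqref{eq:positive}, and $\Lambda(\|\psi\|^{2t})=\|H\Omega\|^2/(2t-1)!!>0$.

Define $\pE$ to be zero on forms of odd degree. For a form $f$ of degree $2j\le2t$, put
\[
\pE[f]=\Lambda\big(\|\psi\|^{2t-2j}f\big)\big/\Lambda\big(\|\psi\|^{2t}\big).
\]
The linear conditions on a pseudo-expectation then hold by construction. For positivity, split a polynomial of degree at most $t$ into its even and odd parts, whose product has value zero. Powers of $\|\psi\|^2$ turn each part into a form $p$ of degree $t$ or $t-1$ without changing the value of its square. The first case was treated above. In the second, use $\|\psi\|^2p^2=\sum_i(\psi_ip)^2$.
\end{proof}

\section{Feasibility beyond the Gilbert--Varshamov bound}\label{sec:GV}

It remains to show that the errors of low weight form a spread set.

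\begin{theorem}\label{thm:GV}
Let $0<d\le1/5$ and $c=10^{-5}d^4$. The following holds for all $n\ge n_0(d)$. If $\delta-1\ge dn$, $1\le\ell\le cn/\log n$ and $KV(n,\delta)\le2^{n+cn/\ell}$, then there is a pure $\code{n,K,\delta}$ pseudo-code of level $\ell$.
\end{theorem}

For $d>1/5$, Result~\ref{res:A} follows from the case $d=1/5$.

\begin{proof}
Write $r=\delta-1$, $\lambda=r/n$ and $V=V(n,\delta)$. We have $h_2(1/5)+\frac15\log3>1.03$, so the assumption on $KV$ forces $\lambda\le1/5$ for large $n$.

Choose $\kappa$ such that $K\le2^\kappa\le4K$ and $n+\kappa$ is even. Then $N=2^{n+\kappa}$ lies between $2^n$ and $2^{3n}$. Write a label as $a=(a',a'')$, where $a'$ refers to the first $n$ qubits. Put
\[
\DD=\{a\neq0:\ a\text{ even},\ \wt(a')\le r\},\qquad
\YY=\{y:\wt(y')\le r/2\}.
\]
Property (S2) is clear. With $\alpha=4\cdot2^{cn/\ell}$ we have $|\DD|\le4^\kappa V\le\alpha N$.

Let $u=\lambda/(3(1-\lambda))$, which is at most $1/12$, and let $\bar V=(1+3u)^nu^{-r}$. The inequality $\binom nr\lambda^r(1-\lambda)^{n-r}\ge1/(n+1)$ gives $\bar V\le(n+1)V$. Fix a label $y$ and put $m=\wt(y')$. We need three estimates.

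First,
\[
|\YY|\le4^\kappa\sum_{a'}u^{\wt(a')-r/2}=4^\kappa\bar V\,u^{r/2}.
\]

Second, the sum of $(-1)^{[a',y']}$ over all $a'$ of weight $j$ is the coefficient of $z^j$ in $(1+3z)^{n-m}(1-z)^m$. Its modulus is at most $u^{-j}(1+3u)^{n-m}(1+u)^m$. For each $j$, the sum over the $a''$ of matching parity has modulus at most $4^\kappa$. Summing over $j\le r$ and removing the zero label gives
\[
|\widehat\DD(y)|\le1+2\cdot4^\kappa\bar V\Big(\frac{1+u}{1+3u}\Big)^m=1+2\cdot4^\kappa\bar V\Big(1-\frac{2\lambda}3\Big)^m .
\]

Third,
\[
|\DD\cap(\DD+y)|\le4^\kappa\sum_{a'}u^{\frac12\wt(a')+\frac12\wt(a'+y')-r}=4^\kappa\bar V\Big(\frac{2\sqrt u+2u}{1+3u}\Big)^m .
\]
The last fraction equals $1-(1-\sqrt u)^2/(1+3u)$. It is at most $0.6$, which is less than $1-2\lambda/3$.

If $y\notin\YY$, then $m>r/2$ and so $(1-2\lambda/3)^m\le e^{-d^2n/3}$. Also $u^{r/2}\le e^{-d^2n/3}$. Using $1\le|\YY|$ for the constant term in the second estimate, we find that all three quantities are at most
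\[
3(n+1)\,\alpha N e^{-d^2n/3}\le2^{-0.3d^2n}N\le N^{1-\gamma},\qquad\gamma=d^2/10,
\]
once $n$ is large in terms of $d$. Thus $\DD$ is $(\alpha,N^{-\gamma})$-spread.

Take $t=2\ell+1\le3\ell$. Then $8t^2\le n^2$, and so
\[
(2t^2\alpha)^t\le n^{6\ell}\,2^{3cn}\le2^{9cn}\le N^{\gamma^2/60}.
\]
Theorem~\ref{thm:spread} and Lemma~\ref{lem:transfer} now give the pseudo-code.
\end{proof}

\begin{corollary}\label{cor:rate}
Fix a level $\ell\ge1$ and let $n$ be large.
\begin{enumerate}[(a)]
\item For $0<d\le d_\GV$, level $\ell$ is feasible for pure codes with $\delta=\lceil dn\rceil$ and $\log K\le n(R_\GV(d)+c_d/\ell)$. Here $c_d>0$ depends only on $d$.
\item Level $\ell$ is feasible for self-dual codes with $\delta\le(d_\GV+c_0/\ell)n$. Here $c_0>0$ is absolute.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $V(n,\delta)\le2^{n(1-R_\GV(d))}$ whenever $\delta-1\le dn$ and $d\le3/4$. For (a), apply Theorem~\ref{thm:GV} with $d/2$ in place of $d$.

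For (b), let $c$ be the constant of Theorem~\ref{thm:GV} for $d=0.18$, and put $c_0=c/4$. The function $R_\GV$ is convex, and its slope at $d_\GV$ exceeds $-4$. Hence $R_\GV(d_\GV+c_0/\ell)\ge-c/\ell$, and the theorem applies to the largest admissible $\delta$. A pure pseudo-code for this $\delta$ is also one for every smaller $\delta$.
\end{proof}

By Remark~\ref{rmk:small}, the case $\ell=2$ covers the Lov\'asz bound and the symmetry-reduced program of~\cite{ANH}.

\section{Feasible points that belong to no code}\label{sec:gaps}

\subsection{Random Pauli noise}

We use Liu's restricted isometry theorem~\cite[Theorem~2.1]{Liu} in the following form. Draw $m=CN\log^6N$ Pauli strings $E_{a_1},\dots,E_{a_m}$ independently and uniformly in dimension $N=2^n$, where $C$ exceeds an absolute constant. Then, except with probability exponentially small in $C$, every unit vector $\psi$ satisfies
\begin{equation}\label{eq:RIP}
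\frac Nm\sum_{i=1}^m\bra\psi E_{a_i}\ket\psi^2\ge\frac14 .
\end{equation}

\begin{theorem}\label{thm:random}
There is an absolute $c>0$ with the following property. Let $n$ be even, and let $\NN$ be the set of strings obtained in $m=n^72^n$ independent uniform draws. With probability $1-o(1)$, no unit vector has expectation zero on all of $\NN$, but $\NN$ has a pseudo-code of size one at every level $1\le\ell\le cn/\log n$.
\end{theorem}

\begin{proof}
The first claim follows from Eq.~\eqref{eq:RIP}. For the second, let $\DD$ be the set of even labels drawn, and let $\YY=\{0\}$. Each of the following events has probability $1-o(1)$.
\begin{itemize}
\item The identity is not drawn, and at most $\sqrt N$ draws repeat an earlier one. The expected numbers of such draws are at most $m/N^2$ and $n^{14}$.
\item For all $y\neq0$, the sum of $(-1)^{[a_i,y]}$ over the even draws has modulus at most $n^7+N^{2/3}$. Indeed, the sum of $(-1)^{[a,y]}$ over all even labels is $\pm N/2$, so the mean is $\pm n^7/2$. Hoeffding's inequality and a union bound over $y$ control the deviation.
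\item For no $y\neq0$ are there $j=\lceil\sqrt N\rceil$ disjoint pairs of draws that each sum to $y$. The probability of the contrary is at most $N^2(m^2/N^2)^j/j!$.
\end{itemize}
On these events $\DD$ is $(n^7,N^{-1/4})$-spread for large $n$. Eq.~\eqref{eq:cond} holds with $t=2\ell+1$ if $c$ is small enough. Apply Theorem~\ref{thm:spread}, and then Lemma~\ref{lem:transfer} with $\kappa=0$.
\end{proof}

\subsection{A weight enumerator inequality that needs exponential level}

Here we use Grigoriev's theorem~\cite{Gri}. Let $M$ and $j$ be positive integers, and let $r$ be a real number with $j\le\min(r,M-r)$. Then there is a linear functional on polynomials in $z_1,\dots,z_M$ of degree at most $2j$ with the following properties. It maps $1$ to $1$, it is non-negative on squares, and it vanishes on all multiples of $z_i^2-z_i$ and of $\sum_iz_i-r$ within that degree.

\begin{theorem}\label{thm:Kramers}
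Let $n$ and $K$ be odd.
\begin{enumerate}[(a)]
\item Every projector $\Pi$ of rank $K$ on $n$ qubits satisfies $\sum_{j\ \mathrm{odd}}A_j(\Pi)\ge2^{n-1}$.
\item Let $\Pi_0$ be a pure $\code{n,K_0,\delta}$ code with $A_j(\Pi_0)=0$ for all odd $j$. For $1\le\ell\le\frac12\min(K,K_0-K)-1$ there is a pure $\code{n,K,\delta}$ pseudo-code $L$ of level $\ell$ with $L(A_j(\varrho))=0$ for all odd $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\Theta^2=-1$, the bilinear form $(v,v')\mapsto\langle\Theta v,v'\rangle$ is alternating. The range of $\Pi$ has odd dimension, so the form is degenerate on it. Hence some unit vector in this range is annihilated by $\tilde\Pi=\Theta\Pi\Theta^{-1}$, which gives $\tr(\Pi\tilde\Pi)\le K-1$. By Eq.~\eqref{eq:flip},
\[
4\cdot2^{-n}\sum_{j\ \mathrm{odd}}A_j(\Pi)=\tr\big((\Pi-\tilde\Pi)^2\big)=2K-2\tr(\Pi\tilde\Pi)\ge2 .
\]

(b) The projector $\Pi_0$ commutes with $\Theta$. Its range therefore splits into $M=K_0/2$ mutually orthogonal planes, each spanned by a pair $v,\Theta v$. Let $\Pi_1,\dots,\Pi_M$ be their projectors. Each commutes with $\Theta$, so $\tr(E_a\Pi_i)=0$ for odd $a$.

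Substitute $x_a=K^{-1}\sum_iz_i\tr(E_a\Pi_i)$ for $a\neq0$. Let $L$ be obtained by applying Grigoriev's functional with $r=K/2$ and $j=\ell+1$. Then $x_a=0$ identically for odd $a$. Modulo the knapsack equations we have $\varrho\equiv K^{-1}\sum_iz_i\Pi_i$, and therefore
\[
K\varrho^2\equiv\varrho,\qquad
\varrho E\varrho\equiv0\quad(0<\wt(E)<\delta),\qquad
\tr(\varrho G^\dag G)\equiv\frac1K\sum_i\|z_iG\Pi_i\|_2^2 .
\]
The last expression is a sum of squares of polynomials of degree at most $\ell+1$. So $L$ satisfies Definition~\ref{def:pseudo}.
\end{proof}

Result~\ref{res:C} is the case $\Pi_0=\one$, $\delta=1$. For $K=2^{n-1}+1$, no level up to $2^{n-2}-2$ proves even that $\sum_{j\ \mathrm{odd}}A_j$ is positive. For an example with $\delta=3$, take for $\Pi_0$ a quantum Hamming code of length $n=(4^m-1)/3$ with $m\ge2$~\cite{CRSS98}. Its non-trivial stabilizers all have weight $4^{m-1}$, and $K_0=2^n/(3n+1)$. The level needed is again exponential in $n$.

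\section{Discussion}

We have shown that no fixed level of the hierarchy of~\cite{ANH} can prove the asymptotic GV bound tight, at any rate below one and including the self-dual endpoint. For random Pauli noise, and for weight enumerators, we exhibited feasible points that belong to no code.

These results have limits. The gain in Result~\ref{res:A} decreases as $1/\ell$. The obstruction in Result~\ref{res:C} is one of parity, and for large $K$ it is small compared with the total weight $\sum_jA_j(\Pi)=2^nK$. None of the three results gives a triple $(n,K,\delta)$ for which a code provably does not exist while a high level is feasible.

The following questions remain open.
\begin{itemize}
\item Is there one relative distance above $d_\GV$ at which every fixed level is feasible for self-dual codes? In the planted clique problem, simple moments such as those of~\cite{FK} lose a similar factor in the exponent, and pseudo-calibration removes this loss~\cite{BHKKMP}.
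\item What is the asymptotic threshold of the Lov\'asz bound for self-dual codes? Corollary~\ref{cor:rate} places it strictly above $d_\GV$.
\item Can the inequality of Theorem~\ref{thm:Kramers}(a) exclude parameters $\code{n,K,\delta}$ that pass a high level?
\end{itemize}

\subsection{Related work}

We know of no earlier feasibility result for all fixed levels of this hierarchy beyond what the existence of codes implies. The follow-up~\cite{AH} concerns exact infeasibility certificates for $n\le19$. For classical codes, Samorodnitsky~\cite{Sam} showed that Delsarte's linear program cannot reach the GV bound, and Salmon~\cite{Sal} recently determined its exponent for binary codes.

The closest work on overdetermined quadratic systems is by Hsieh and Kothari~\cite{HK}. They prove a degree-four lower bound for independent Gaussian quadratic forms, with nearly quadratically many equations. Theorem~\ref{thm:spread} allows fewer equations, but it applies to explicit systems and to growing degree. Kunisky and Yu~\cite{KY} prove degree lower bounds for rank principles.

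Several of our tools come from elsewhere. Harmonic projections were used to build pseudo-moments by Kunisky~\cite{Kun}. Controlling a family of projectors by their pairwise overlaps is familiar from gap estimates for spin chains~\cite{FNW}. The cancellation in Lemma~\ref{lem:series} is of the kind used for partially commutative monoids in~\cite{CF}. For $K=1$, Theorem~\ref{thm:Kramers}(a) is the vanishing of the zeroth shadow coefficient for odd $n$~\cite{Rains99}.

\end{document}
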